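\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}
\title{\bf Exact Optimality of Uniform Sampling among Oblivious Designs for Sparse Equal-Degree Block Models at Large Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized spectral clustering can be accelerated by keeping each pair of nodes $(i,j)$ with some probability $p_{ij}$ and discarding the rest of the network. We ask how much accuracy can be gained by choosing both the $p_{ij}$ and the clustering algorithm freely, when $nk/2$ edges are kept on average. We consider sparse stochastic block models with a fixed number of communities, equal expected degrees, and an entrywise positive link matrix of any rank with distinct rows. For every sufficiently large constant $k$, we prove that no sampling scheme chosen independently of the network, combined with any estimator, has a smaller limiting misclassification error than uniform sampling followed by a polynomial-time algorithm that uses the model parameters. The comparison is exact: nothing is lost in the exponent or in a constant factor. The equal-degree assumption cannot be dropped, since in rank-one models uniform sampling can lose an arbitrarily large factor at arbitrarily large budgets. We also extend the main result to degree-corrected models with known propensities, where it is optimal to sample in inverse proportion to the propensities.
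\end{abstract}

\section{Introduction}

Community detection is a basic task in network analysis, and spectral clustering is one of its standard tools. On a large network, the cost of an iterative eigensolver is governed by the number of edges. It is therefore natural to discard most edges at random and cluster what remains.

Zhang, Guo and Chang (2020) analyzed this procedure under the stochastic block model (SBM), allowing the link probability matrix to be rank deficient. Their algorithm keeps the pair $(i,j)$ with an arbitrary probability $p_{ij}$. For a fixed model and uniform sampling that leaves average degree $k$, their misclassification bound is of order $1/k+(\log n)/k^2$. They mention favoring high-degree nodes as an alternative to uniform sampling, and they ask for better randomization schemes with weaker requirements on the $p_{ij}$.

In this work, we determine the limit of such improvements when a linear number of edges is kept and the $p_{ij}$ are chosen before seeing the network. Symmetry does not settle the question. An edge is more useful when it leads to a node that is itself well classified, so a design might gain by making some nodes very reliable and routing edges to them. At small budgets, concentrating the sample does beat uniform sampling (Remark \ref{rem:small}). At large budgets, the exponent of the optimal error is known for the homogeneous SBM, and for several classes of models so is its exact value (Section \ref{sec:related}). Those results do not say whether a non-uniform design has a strictly smaller error.

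The paper makes three contributions. All concern sparse models with a fixed, entrywise positive link matrix whose rows are distinct.

First, if the communities have equal expected degrees, then uniform sampling is \emph{exactly} optimal at every sufficiently large fixed $k$ (Theorems \ref{thm:lower} and \ref{thm:upper}). The competitors are all estimators and all designs independent of the network, including node sampling, column sampling and designs with hubs. A design that gives the nodes unequal expected degrees pays a quantitative penalty.

Second, we show that the main assumptions are needed. With unequal community degrees, uniform sampling can lose any prescribed factor along an unbounded sequence of budgets (Theorem \ref{thm:example}). If the sampler may look at the network, then letting each node keep a fixed number of its edges can improve even the exponent (Theorem \ref{thm:out}).

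Third, we add known node propensities to the setting of the first result. Sampling in inverse proportion to them is optimal, and sampling with probabilities that increase with them is strictly worse whenever they are heterogeneous (Theorem \ref{thm:dc}).

Section \ref{sec:pre} sets up the model and an associated problem on a tree. Section \ref{sec:alg} gives the algorithm. Section \ref{sec:theory} states the main results, and Section \ref{sec:ext} treats degree-corrected models. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:con} concludes. All proofs are in the supplemental material.

\section{Preliminaries}\label{sec:pre}

In this section, we define the sampling problem and the quantity $\ell(k)$ that will turn out to be its optimal value.

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$, let $\e_a$ be the $a$th basis vector of $\mathbb R^K$, and let $\Poi_s(N)=e^{-s}s^N/N!$. Put $H(x)=\min\{x^2,|x|\}$. The positive constants $c,C$ depend only on the model parameters $(\pi,B)$ and may change from line to line. The phrase ``for large $k$'' refers to a threshold that depends only on $(\pi,B)$. Limits in $n$ are always taken with $k$ fixed.

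A rooted tree $t$ has root $o$ and $|t|$ vertices, and $N_v$ is the number of children of $v$. When $t$ has height at most $r$ and $r$ is understood, the vertices at depth less than $r$ are called \emph{inner}, and their set is denoted by $I$.

\subsection{Stochastic block model}
The labels $z_1,\dots,z_n\in[K]$ are i.i.d.\ with law $\pi$. Given the labels, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(\alpha_nB_{z_iz_j})$ variables, where $B$ is symmetric. We fix $K\ge2$, $\pi$ and $B$, normalize $\pi^\top B\pi=1$, and assume
\begin{equation}
\begin{gathered}
\alpha_n\to0,\qquad n\alpha_n\to\infty,\\
\pi\text{ and }B\text{ have positive entries, and the rows of }B\text{ are distinct.}
\end{gathered}\tag{A1}\label{A1}
\end{equation}
For the main result we also assume that the communities have equal expected degrees:
\begin{equation}
(B\pi)_a=1\quad\text{for all }a\in[K].\tag{A2}\label{A2}
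\end{equation}
This covers the balanced planted partition model. There is no condition on the rank of $B$ or on the signs of its eigenvalues. For example, if $x_1,\dots,x_K\in(-1,1)$ are distinct and $\sum_a\pi_ax_a=0$, then $B_{ab}=1+x_ax_b$ is admissible and has rank two. A \emph{symmetry} is a permutation of $[K]$ that preserves $\pi$ and $B$.

The error of an estimate $\hat z$ is
\begin{equation}
L(\hat z,z)=\min_{\sigma}\frac1n\sum_{i=1}^nw_{z_i}\one\{\sigma(\hat z_i)\ne z_i\},\tag{2.1}
\end{equation}
where $\sigma$ ranges over the permutations of $[K]$. We allow two choices of weights. The choice $w_a=1$ gives the fraction of misclassified nodes. The choice $w_a=1/\pi_a$ gives, up to $o(1)$ in expectation, the metric $L_1$ of Zhang, Guo and Chang (2020).

\subsection{Random sampling}
A \emph{design} is a symmetric matrix $p\in[0,1]^{n\times n}$ with zero diagonal. Given $p$, the edges of $A$ are kept independently with probabilities $p_{ij}$, and $G$ denotes the resulting graph. Set
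\[
S_{ij}=\alpha_np_{ij},\qquad k_i=\sum_jS_{ij}.
\]
The design may be random. We call it \emph{oblivious with budget $k$} if
\begin{equation}
p\text{ is independent of }(z,A),\qquad \E\,\frac1n\sum_ik_i\le k.\tag{A3}\label{A3}
\end{equation}
Then $G$ has at most $nk/2$ edges in expectation. Given $(p,z)$, its edges are independent and
\begin{equation}
\P(G_{ij}=1\mid p,z)=S_{ij}B_{z_iz_j},\qquad 0\le S_{ij}\le\alpha_n.\tag{2.2}\label{law}
\end{equation}
\emph{Uniform sampling} means $p_{ij}=k/(n\alpha_n)$ for all $i\neq j$.

An estimator may use $G$, $p$ and all model parameters. In particular, it may form the rescaled matrix $(G_{ij}/p_{ij})$ used in randomized spectral clustering. Since $p$ may be a random zero-one matrix, (\ref{A3}) also covers arbitrarily dependent selections of pairs, with the selection known to the estimator.

\subsection{Reconstruction on a tree}
Assume (\ref{A1}) and (\ref{A2}). Let $\T$ be an ordered Galton--Watson tree with Poisson$(k)$ offspring, and let $\T_r$ be its truncation at depth $r$. The root label has law $\pi$. Each child of a vertex with label $a$ independently receives label $b$ with probability $B_{ab}\pi_b$.

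Let $m^{(r)}$ be the posterior law of the root label given $\T_r$ and the labels at depth $r$. It is computed by assigning $\e_{z_u}$ to each vertex $u$ at depth $r$ and applying the belief propagation map
\begin{equation}
\Phi(m_1,\dots,m_N)(a)\ \propto\ \pi_a\prod_{u=1}^N(Bm_u)_a\tag{2.3}\label{bp}
\end{equation}
from children to parents. The Bayes risk of a posterior $m$ is $\psi(m)=\min_b\sum_{a\ne b}w_am(a)$. Define
\[
g(k)=\E\,\psi(m^{(1)}),\qquad
\Delta_r(t)=\E\big[\psi(m^{(r)})-\psi(m^{(r-1)})\,\big|\,\T_r=t\big]\quad(r\ge2).
\]
Thus $g(k)$ is the error at a node whose neighbors' labels are revealed. Given the tree, the labels of successive generations form a Markov chain, so $\Delta_r(t)\ge0$. We set
\begin{equation}
\ell(k)=\lim_{r\to\infty}\E\,\psi(m^{(r)})=g(k)+\sum_{r\ge2}\E\,\Delta_r(\T_r).\tag{2.4}\label{ell}
\end{equation}
Finally, let
\[
\rho=\max_{a\ne b}\ \min_{0\le s\le1}\ \sum_{j=1}^K\pi_jB_{aj}^sB_{bj}^{1-s}\in(0,1),\qquad D=1-\rho.
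\]
The number $D$ is the smallest Chernoff--Hellinger divergence between two communities (Abbe and Sandon, 2015). The next two lemmas show that, for large $k$, the first term of (\ref{ell}) lies well above its tangent line and the other terms are much smaller.

\begin{lemma}\label{lem:convex}
Suppose (\ref{A1}) and (\ref{A2}) hold. As $k\to\infty$, we have $g(k)=e^{-(D+o(1))k}$ and $g'(k)/g(k)\to-D$. Moreover, for large $k$ and every $s\ge0$,
\begin{equation}
g(s)\ge g(k)+g'(k)(s-k)+c\,g(k)H(s-k).\tag{2.5}\label{tangent}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:deep}
Suppose (\ref{A1}) and (\ref{A2}) hold. For large $k$,
\[
\Lambda(k):=\sum_{r\ge2}\E\big[|\T_r|^2\Delta_r(\T_r)\big]\le Ck^6e^{-3Dk/2}.
\]
In particular, $\Lambda(k)/g(k)\to0$ and $\ell(k)/g(k)\to1$ as $k\to\infty$.
\end{lemma}

\section{Randomized spectral clustering with refinement}\label{sec:alg}

In this section, we describe the algorithm used with uniform sampling. It has a spectral stage and a local stage, and it follows the scheme of Mossel, Neeman and Sly (2016), with the alignment step of Gao et al.\ (2017). For a labeling $y$, write $P(y)=(kB_{y_iy_j}/n)_{i,j}$.

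\medskip\noindent
\textbf{Algorithm 1} (spectral stage). \emph{Input:} a graph, and $n,k,\pi,B$.
\begin{enumerate}
\item Delete the edges at all nodes of degree above $2k\max_{a,b}B_{ab}$. Let $\hat P$ be a best rank-$K$ approximation of the resulting adjacency matrix.
\item Cluster the rows of $\hat P$ by $K$-means, minimizing over centers chosen among the rows. This takes polynomial time and is within a factor two of the unrestricted optimum.
\item Among the $K!$ ways of naming the clusters, return a labeling $y$ that minimizes
\[
k^{-1}\|\hat P-P(y)\|_{\rm F}+\sum_a\big|n^{-1}\#\{i:y_i=a\}-\pi_a\big|.
\]
\end{enumerate}

\begin{lemma}\label{lem:init}
Suppose (\ref{A1}) holds and $k$ is large. Apply Algorithm 1 to a uniformly sampled graph from which a deterministic set of $O(1)$ nodes has been removed. With probability $1-o(1)$, there is a symmetry $\sigma$ such that the output differs from $\sigma(z)$ at no more than $Cn/k$ nodes.
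\end{lemma}

\noindent
\textbf{Algorithm 2} (local stage). \emph{Input:} $G,k,\pi,B,w$ and a depth $R\ge1$. Run Algorithm 1 on $G$ to obtain $\hat z^0$. Then do the following for each node $i$.
\begin{enumerate}
\item Let $I$ be the set of nodes at distance less than $R$ from $i$. If the edges meeting $I$ contain a cycle, label $i$ arbitrarily and skip the remaining steps.
\item Run Algorithm 1 on $G-I$, and apply the symmetry that maximizes agreement with $\hat z^0$.
\item Assign to each node at distance $R$ from $i$ the basis vector of its label from Step 2. Apply (\ref{bp}) up the tree to obtain a vector $m$ at $i$.
\item Choose $\hat z_i$ uniformly among the $b$ that minimize $\sum_{a\ne b}w_am(a)$.
\end{enumerate}

\section{Theoretical analysis}\label{sec:theory}

We first bound the error of every oblivious design from below. We then show that uniform sampling attains the bound, and finally examine the assumptions.

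\subsection{A lower bound for every oblivious design}
The imbalance of a design is measured by
\[
\mathcal H=\frac1n\sum_iH(k_i-k).
\]

\begin{theorem}\label{thm:lower}
Suppose (\ref{A1}) and (\ref{A2}) hold. There are $k_0<\infty$ and $c_1>0$, depending only on $(\pi,B)$, with the following property. For every fixed $k\ge k_0$, uniformly over all designs satisfying (\ref{A3}) and all estimators,
\begin{equation}
\E\,L(\hat z,z)\ \ge\ \ell(k)\,\big(1+c_1\E\,\mathcal H\big)-o(1)\qquad\text{as }n\to\infty.\tag{4.1}\label{main}
\end{equation}
\end{theorem}

Revealing the neighbors' labels and applying Lemma \ref{lem:convex} gives the lower bound $g(k)$, which is smaller than $\ell(k)$. The difference comes from uncertainty about the neighbors, and this is the part of the error that a design could try to exploit. It depends on the whole matrix $S$ and on neighborhoods of every depth.

We handle it as follows. Under (\ref{A2}), the nonnegative increment $\Delta_r(t)$ depends only on the shape $t$ of a neighborhood, so a design can only change how often each shape occurs. For an ordered tree $t$ of height at most $r$, define
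\begin{equation}
\Pi_r(t)=\frac1n\sum_{x:\,t\to[n]}\ \prod_{uv\in t}S_{x_ux_v}\prod_{v\in I}\frac{e^{-k_{x_v}}}{N_v!}\one\{|k_{x_v}-k|\le1\},\tag{4.2}\label{Pi}
\end{equation}
where the sum is over all maps from the vertices of $t$ to $[n]$. Up to $o(1)$, this is the probability that the depth-$r$ neighborhood of a random node has shape $t$ and that all its inner nodes have expected degree within one of $k$.

\begin{lemma}\label{lem:stat}
Let $k\ge2$ and $r\ge1$. Let $S$ be any symmetric nonnegative matrix with row sums $k_i$, and put $\bar\delta=n^{-1}\sum_i(k_i-k)$. For every ordered tree $t$ of height at most $r$,
\[
\Pi_r(t)\ge\P(\T_r=t)\big(1+a_r(t)\bar\delta-C|t|^2\mathcal H\big),\qquad a_r(t)=\sum_{v\in I}(N_v/k-1),
\]
where $C$ is an absolute constant.
\end{lemma}

Thus, at a given total budget, redistribution lowers the frequency of any shape only at second order. The possible saving in the deeper terms of (\ref{ell}) is at most $C\Lambda(k)\mathcal H$, while the loss in the first term is at least $cg(k)\mathcal H$. By Lemma \ref{lem:deep}, the loss is larger when $k$ is large.

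\subsection{Uniform sampling}

\begin{theorem}\label{thm:upper}
Suppose (\ref{A1}) and (\ref{A2}) hold and $k$ is fixed and large. Under uniform sampling, Algorithm 2 with fixed depth $R$ runs in polynomial time and satisfies
\[
\limsup_{n\to\infty}\E\,L(\hat z,z)\le\ell(k)+C2^{-R}.
\]
\end{theorem}

Letting $R$ grow sufficiently slowly and using Theorem \ref{thm:lower}, we obtain, for every large fixed $k$,
\begin{equation}
\lim_{n\to\infty}\ \inf_{p\text{ satisfying (A3)}}\ \inf_{\hat z}\ \E\,L(\hat z,z)=\ell(k).\tag{4.3}
\end{equation}
Uniform sampling attains this value, and every sequence of designs that attains it has $\E\mathcal H\to0$. In this regime the guarantee for sampled spectral clustering can therefore be improved to $\ell(k)=e^{-(D+o(1))k}$ by changing only the clustering step, and no oblivious choice of the $p_{ij}$ improves it further.

\subsection{The role of the assumptions}

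\begin{remark}\label{rem:small}
The budget must be large. Take two equally likely communities with $B_{11}=B_{22}=1+\epsilon$, $B_{12}=1-\epsilon$ and $w_a=1$. If $1<k\le\epsilon^{-2}$, every estimator has limiting error $1/2$ under uniform sampling (Mossel, Neeman and Sly, 2015). Suppose instead that we spend the whole budget on a fraction $k/k'$ of the nodes, with $k'$ large, and guess the other labels. The limiting error is then $(k/k')\ell(k')+(1-k/k')/2<1/2$.
\end{remark}

One might expect (\ref{A2}) to be only a convenience, since the nodes are exchangeable without it. The next theorem shows otherwise, using a rank-deficient model.

\begin{theorem}\label{thm:example}
Let $\alpha_n\to0$ and $n\alpha_n\to\infty$. For every $F>1$ there are a model satisfying (\ref{A1}), with $K=2$, $\pi=(1/2,1/2)$ and ${\rm rank}(B)=1$, and an unbounded set of budgets $k$, with the following property. At each of these budgets, some oblivious design and estimator have a limiting error less than
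\[
\frac1F\ \liminf_{n\to\infty}\ \inf_{\hat z}\ \E_{\rm uniform}\,L(\hat z,z).
\]
\end{theorem}

In this example the decision threshold moves with the budget. Each time it crosses an integer, the error as a function of $k$ has a concave corner, and a design with two degree levels takes advantage of it.

Obliviousness is also needed, even against a sampler that makes no attempt to learn the labels.

\begin{theorem}\label{thm:out}
Suppose (\ref{A1}) and (\ref{A2}) hold and $k$ is fixed and large. Draw a uniform sample with budget $\sqrt k$. Then let each node select $\lfloor(k-\sqrt k)/2\rfloor$ of its other edges uniformly at random, or all of them if it has fewer. At most $nk/2$ edges are kept in expectation. A polynomial-time estimator based on the first sample and the nodes' selections satisfies
\[
\limsup_{n\to\infty}\E\,L(\hat z,z)\le\rho^{k/2}e^{C\sqrt k}.
\]
\end{theorem}

If $\rho\le e^{-2}$, this is exponentially smaller than $\ell(k)$. In the model of Remark \ref{rem:small} we have $\rho=\sqrt{1-\epsilon^2}$, so the ratio of the two exponents is unbounded as $\epsilon\to1$.

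\section{Extensions}\label{sec:ext}

We now allow degree heterogeneity within communities. Let $\vartheta_1,\dots,\vartheta_n\in[\vartheta_{\min},1]$ be known deterministic propensities, with $\vartheta_{\min}>0$ fixed, and let
\[
\P(A_{ij}=1\mid z)=\alpha_n\vartheta_i\vartheta_jB_{z_iz_j}.
\]
Define $k_i$, $\mathcal H$ and (\ref{A3}) using $S_{ij}=\alpha_np_{ij}\vartheta_i\vartheta_j$, so that the budget still counts retained edges.

\begin{theorem}\label{thm:dc}
Suppose (\ref{A1}) and (\ref{A2}) hold and $k$ is fixed and large.

(a) The bound (\ref{main}) holds for all designs satisfying (\ref{A3}). The design $p_{ij}=k/(n\alpha_n\vartheta_i\vartheta_j)$ attains the limiting error $\ell(k)$.

(b) Suppose that, for fixed $\vartheta'<\vartheta''$, the fractions of nodes with $\vartheta_i\le\vartheta'$ and with $\vartheta_i\ge\vartheta''$ are both bounded away from zero. Let $p_{ij}=f_n(\vartheta_i,\vartheta_j)$ satisfy (\ref{A3}), where $f_n$ is symmetric and nondecreasing in each argument. Then every estimator has $\liminf_n\E L(\hat z,z)>\ell(k)$.
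\end{theorem}

With the right design, heterogeneity therefore costs nothing. Part (b) covers uniform sampling and the rules that favor nodes of high expected degree. It does not cover rules computed from the observed degrees, since these are not oblivious.

\section{Related work and discussion}\label{sec:related}

The closest literature falls into three groups: optimal errors in homogeneous SBMs, inference under sampling constraints, and extremal problems for random graphs.

For homogeneous SBMs, the optimal error exponent was determined by Zhang and Zhou (2016), Gao et al.\ (2017) and Yun and Prouti\`ere (2016). At bounded degree, Mossel, Neeman and Sly (2016) identified the optimal error with the tree error for two symmetric communities and a strong signal. Yu and Polyanskiy (2022) removed the strong-signal condition. Chin and Sly (2021) and Gu and Polyanskiy (2023) treated more communities. Theorem \ref{thm:upper} is a result of this known type, and its strategy is theirs. We prove it because we need it under (\ref{A1}) and (\ref{A2}) alone. The comparison between a graph and its local tree also comes from this literature. Our main new result is Theorem \ref{thm:lower}, in which the $\binom n2$ sampling probabilities are free.

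Under sampling constraints, Yun and Prouti\`ere (2014) compared uniform and adaptive sampling of pairs through exponential error bounds. Chen, Suh and Goldsmith (2016) and Mazumdar and Saha (2017) gave lower bounds for exact recovery from general non-adaptive measurements. Basu et al.\ (2026) studied recovery with a limited number of oracle queries. Low-rank estimation with a given noise profile was studied by Guionnet et al.\ (2022) and De and Kunisky (2025). To our knowledge, none of these works finds the exact minimum of the misclassification error over designs.

The closest extremal result that we know of is due to Britton and Trapman (2012). Among Poissonian random graphs whose edge probabilities have product form, they showed that the Erd\H os--R\'enyi graph has the largest giant component once the mean degree exceeds about $1.756$. Below that value, it is better to leave some nodes isolated. Theorem \ref{thm:lower} and Remark \ref{rem:small} show a similar pattern for a Bayes risk, with no restriction on the form of the design. Our proof of Lemma \ref{lem:stat} combines convexity with the stationarity of a degree-biased random walk, a device familiar from Alon, Hoory and Linial (2002).

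\section{Conclusion}\label{sec:con}

For sparse SBMs satisfying (\ref{A1}) and (\ref{A2}), we found the smallest misclassification error that oblivious sampling can achieve at any sufficiently large constant budget. Uniform sampling attains it. The conclusion can fail if the budget is small, if the community degrees differ, or if the sampler looks at the network.

Several questions remain. We have not computed the smallest valid $k_0$, nor shown that the budgets at which uniform sampling is optimal form an interval. Link matrices with zero entries and a growing number of communities are not covered. It would also be interesting to find the best local data-dependent sampling rule, of which Theorem \ref{thm:out} gives only a simple example.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. \emph{FOCS}.
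\item Alon, N., Hoory, S. and Linial, N. (2002). The Moore bound for irregular graphs. \emph{Graphs Combin.} 18.
\item Basu, S., Mukherjee, M., Oettershagen, L. and Thejaswi, S. (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.
\item Britton, T. and Trapman, P. (2012). Maximizing the size of the giant. \emph{J. Appl. Probab.} 49.
\item Chen, Y., Suh, C. and Goldsmith, A. J. (2016). Information recovery from pairwise measurements. \emph{IEEE Trans. Inform. Theory} 62.
\item Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23.
\item Chin, B. and Sly, A. (2021). Optimal reconstruction of general sparse stochastic block models. arXiv:2111.00697.
\item De, D. and Kunisky, D. (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
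\item Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.} 18.
\item Gu, Y. and Polyanskiy, Y. (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. \emph{COLT}.
\item Guionnet, A., Ko, J., Krzakala, F. and Zdeborov\'a, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.
\item Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.
\item Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.
\item Mazumdar, A. and Saha, B. (2017). Clustering with noisy queries. \emph{NeurIPS}.
\item Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.
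\item Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} 26.
\item Yu, Q. and Polyanskiy, Y. (2022). Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242.
\item Yun, S.-Y. and Prouti\`ere, A. (2014). Community detection via random and adaptive sampling. \emph{COLT}.
\item Yun, S.-Y. and Prouti\`ere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. \emph{NeurIPS}.
\item Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44.
\item Zhang, H., Guo, X. and Chang, X. (2020). Randomized spectral clustering in large-scale stochastic block models. arXiv:2002.00839.
\end{list}}

\newpage
\begin{center}{\large\bf Supplemental Material}\end{center}

\subsection*{Proof of Lemma \ref{lem:convex}}
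Let $\varepsilon_N=\E[\psi(m^{(1)})\mid N_o=N]$. This number is positive and does not depend on $k$, and $g(k)=\sum_N\Poi_k(N)\varepsilon_N$.

The quantities $\psi(m)$, $1-\max_am(a)$ and $\sum_{a<b}\min\{m(a),m(b)\}$ are within constant factors of one another. Given $N_o=N$, the mean of $\min\{m^{(1)}(a),m^{(1)}(b)\}$ is
\[
\sum_{y\in[K]^N}\min\Big\{\pi_a\prod_uB_{ay_u}\pi_{y_u},\ \pi_b\prod_uB_{by_u}\pi_{y_u}\Big\}.
\]
This is at most $\rho_{ab}^N$, where $\rho_{ab}=\min_{0\le s\le1}\sum_j\pi_jB_{aj}^sB_{bj}^{1-s}$. Its $N$th root converges to $\rho_{ab}$ by the theorem of Chernoff (1952) on testing two simple hypotheses. Hence
\begin{equation}
\varepsilon_N\le C\rho^N,\qquad\varepsilon_N^{1/N}\to\rho.\tag{A.1}\label{chern}
\end{equation}
Averaging over $N$ gives $g(k)\le Ce^{-Dk}$ and $g(k)=e^{-(D+o(1))k}$.

Let $\tilde\E$ denote expectation under the law $\Poi_k(N)\varepsilon_N/g(k)$ of $N$. By (\ref{chern}), this law is at most $e^{o(k)}\Poi_{\rho k}(N)$, uniformly in $N$. Poisson tail bounds then give $\tilde\E(N/k-\rho)^2\to0$. Differentiating the series for $g$,
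\[
\frac{g'(k)}{g(k)}=\tilde\E\Big[\frac Nk-1\Big]\to-D,\qquad
\frac{g''(k)}{g(k)}=\tilde\E\Big[\Big(\frac Nk-1\Big)^2-\frac N{k^2}\Big]\to D^2.
\]

Choose $s_0$ so that $g''\ge D^2g/2$ and $|g'|\le g$ on $[s_0,\infty)$, and let $k\ge s_0+1$. For $|s-k|\le1$ we have $g''(s)\ge D^2g(k)/(2e)$, which gives (\ref{tangent}) for these $s$. The function $g(s)-g(k)-g'(k)(s-k)$ is convex on $[s_0,\infty)$ and vanishes at $k$, so (\ref{tangent}) extends to all $s\ge s_0$. On $[0,s_0]$, the function $g$ has a positive minimum, while the right side of (\ref{tangent}) is at most $Ckg(k)$, which tends to zero. So (\ref{tangent}) holds there too for large $k$.\QEDA

\subsection*{Proof of Lemma \ref{lem:deep}}
We first prove a contraction estimate that will be used three times. Suppose that each child $u$ of the root carries a random nonempty finite set $\mathcal M_u$ of probability vectors. Given $z_o$, $N=N_o$ and the children's labels, assume that these sets are independent and that the law of $\mathcal M_u$ depends only on $z_u$. Put
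\[
\mathcal M_o=\{\Phi(m_1,\dots,m_N):m_u\in\mathcal M_u\}.
\]
For any vertex $v$, let $\eta_v=\max_{m\in\mathcal M_v}\|m-\e_{z_v}\|_1$, and let $d_v$ be the $\ell_1$ diameter of $\mathcal M_v$.

\begin{proposition}\label{prop:contract}
Suppose (\ref{A1}) and (\ref{A2}) hold. If the children satisfy $\E[\eta_u\mid z_u]\le\eta$ and $\E[d_u\mid z_u]\le d$, then
\[
\E[\eta_o\mid z_o,N]\le C\rho^N(1+C\eta)^N,\qquad
\E[d_o\mid z_o,N]\le CN\rho^N(1+C\eta)^Nd.
\]
\end{proposition}

\noindent\emph{Proof.}
Let $\beta=\max B_{ab}/\min B_{ab}$, $W=\sum_u\eta_u$ and $m^*=\Phi(\e_{z_1},\dots,\e_{z_N})$. If $m_u$ is in the convex hull of $\mathcal M_u$, then $|\log(Bm_u)_a-\log B_{az_u}|\le\beta\eta_u$. For such inputs, $\Phi(a)\le e^{2\beta W}m^*(a)$ for every $a$. Hence
\begin{equation}
1-\Phi(z_o)\le e^{2\beta W}(1-m^*(z_o)),\qquad\eta_o\le2e^{2\beta W}(1-m^*(z_o)).\tag{A.2}\label{point}
\end{equation}
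Now move the inputs linearly, in unit time, between two choices from the sets $\mathcal M_u$. Write $h_a=\sum_u\log(Bm_u)_a$, so that $|\dot h_a|\le\beta\sum_ud_u$. Then
\[
\|\dot\Phi\|_1=\sum_a\Phi(a)\Big|\dot h_a-\sum_b\Phi(b)\dot h_b\Big|
\le2\sum_a\Phi(a)|\dot h_a-\dot h_{z_o}|\le4\beta(1-\Phi(z_o))\sum_ud_u.
\]
By (\ref{point}), $d_o\le4\beta e^{2\beta W}(1-m^*(z_o))\sum_ud_u$.

Since $\eta_u\le2$, we have $\E[e^{2\beta\eta_u}\mid z_u]\le1+C\eta$ and $\E[d_ue^{2\beta\eta_u}\mid z_u]\le Cd$. By conditional independence, it remains to show that $\E[1-m^*(z_o)\mid z_o,N]\le C\rho^N$. As $m^*$ is the true posterior, (\ref{chern}) gives
\[
\E[1-m^*(z_o)\mid N]=\E\big[1-\|m^*\|_2^2\mid N\big]\le2\,\E\big[1-\max_am^*(a)\mid N\big]\le C\rho^N.
\]
Conditioning on $z_o$ costs at most a factor $1/\min_a\pi_a$.\QEDA

\medskip
Suppose $\eta\le C_0/k$, where $C_0$ depends only on $(\pi,B)$. Averaging over $N\sim{\rm Poisson}(k)$ gives
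\begin{equation}
\E[\eta_o\mid z_o]\le Ce^{-Dk},\qquad\E[d_o\mid z_o]\le Cke^{-Dk}d.\tag{A.3}\label{iter}
\end{equation}
For large $k$ the first bound is again at most $C_0/k$, so (\ref{iter}) can be iterated up the tree.

To prove the lemma, give each vertex $u$ at depth $r-1$ the set consisting of $\e_{z_u}$ and the posterior of $z_u$ given its children's labels. By (\ref{iter}) with $\eta=0$, we may start with $\eta=d=Ce^{-Dk}$. After $r-1$ iterations, the set at the root contains both $m^{(r-1)}$ and $m^{(r)}$. Since $\psi$ is Lipschitz,
\[
\E\Delta_r(\T_r)\le(Cke^{-Dk})^r.
\]
The generation sizes $Z_s$ of $\T$ satisfy $\E[Z_{s+1}^8\mid Z_s]\le C(kZ_s)^8$, so $\E|\T_r|^8\le(Ck)^{8r}$. Since $0\le\Delta_r\le C$, H\"older's inequality yields
\[
\E\big[|\T_r|^2\Delta_r\big]\le C(\E|\T_r|^8)^{1/4}(\E\Delta_r)^{3/4}\le(Ck^3e^{-3Dk/4})^r.
\]
Summing over $r\ge2$ proves the bound on $\Lambda(k)$. The two limits follow from Lemma \ref{lem:convex} and $0\le\ell(k)-g(k)\le\Lambda(k)$.\QEDA

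\subsection*{Proof of Lemma \ref{lem:init}}
We use the following consequence of Theorem 1.1 of Le, Levina and Vershynin (2017). Suppose a graph on $n$ nodes has independent edges with probabilities at most $d/n$, where $d$ is a sufficiently large constant. Delete the edges at the nodes of degree above $2d$. Then, with probability $1-o(1)$, the resulting adjacency matrix is within $C\sqrt d$ of the original expected adjacency matrix in spectral norm.

Apply this conditionally on $z$, whose label frequencies are $\pi+o(1)$ with probability $1-o(1)$. Since $P(z)$ has rank at most $K$ and diagonal $O(k/n)$, we obtain $\|\hat P-P(z)\|_{\rm F}^2\le Ck$.

We continue as in Lei and Rinaldo (2015). Let $\hat X$ be $\hat P$ with each row replaced by its center. As $P(z)$ has $K$ distinct rows, $\|\hat X-\hat P\|_{\rm F}^2\le2\|P(z)-\hat P\|_{\rm F}^2$, and so $\|\hat X-P(z)\|_{\rm F}^2\le Ck$. Distinct rows of $P(z)$ have squared distance at least $ck^2/n$. Therefore, for all but $Cn/k$ nodes, the row of $\hat X$ is at less than half the minimum separation from the corresponding row of $P(z)$. For large $k$, each community contains such a node. Since there are at most $K$ centers, all these nodes are clustered correctly up to a permutation.

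If $y$ agrees with $\sigma(z)$ outside $Cn/k$ nodes, its score in Step 3 is
\[
\Big(\sum_{a,b}\pi_a\pi_b(B_{ab}-B_{\sigma(a)\sigma(b)})^2\Big)^{1/2}+\sum_a|\pi_a-\pi_{\sigma(a)}|+O(k^{-1/2})+o(1).
\]
The first two terms both vanish exactly when $\sigma$ is a symmetry. So Step 3 selects a symmetry when $k$ is large.\QEDA

\subsection*{Proof of Lemma \ref{lem:stat}}
Put $\delta_i=k_i-k$, and call $i$ \emph{regular} if $|\delta_i|\le1$. Define $Q_{ij}=S_{ij}/k_i$, taking $Q_{ij}=\one\{i=j\}$ when $k_i=0$. Because $S$ is symmetric, the measure
\[
\nu_i=\frac{k_i}{nk}=\frac{1+\delta_i/k}{n}
\]
is invariant for $Q$. On maps $x:t\to[n]$, consider the measure $\mathbb Q(x)=\nu_{x_o}\prod_{uv\in t}Q_{x_ux_v}$, with edges directed away from the root. Its total mass is $1+\bar\delta/k$, and the marginal of every $x_v$ is $\nu$.

For $v\in I$, set
\[
\phi_v(\delta)=\big[(N_v-\one\{v=o\})\log(1+\delta/k)-\delta\big]\one\{|\delta|\le1\}.
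\]
Let $Y=\sum_{v\in I}\phi_v(\delta_{x_v})$, and let $\mathcal R$ be the set of maps that send every inner vertex to a regular node. Substitute $S_{ij}=k_iQ_{ij}$ and $1/n=\nu_{x_o}k/k_{x_o}$ in (\ref{Pi}). Since $\P(\T_r=t)=\prod_{v\in I}\Poi_k(N_v)$, this gives the identity
\begin{equation}
\Pi_r(t)=\P(\T_r=t)\int e^Y\one_{\mathcal R}\,d\mathbb Q.\tag{A.4}\label{ident}
\end{equation}
As $k\ge2$, we have $|\phi_v|\le N_v+2$, and hence $|Y|\le3|t|$. Therefore
\begin{equation}
e^Y\one_{\mathcal R}\ge(1+Y)\one_{\mathcal R}\ge1+Y-4|t|\sum_{v\in I}\one\{x_v\text{ is not regular}\}.\tag{A.5}\label{lin}
\end{equation}

We integrate each term. The $\nu$-measure of the nodes that are not regular is at most $n^{-1}\sum_{|\delta_i|>1}2|\delta_i|\le2\mathcal H$. For $|\delta|\le1$, Taylor's theorem gives
\[
(1+\delta/k)\phi_v(\delta)=\phi_v'(0)\delta+O((N_v+1)\delta^2)
\]
with an absolute constant, and $|\phi_v'(0)|\le N_v+2$. Also, $n^{-1}\sum_{|\delta_i|\le1}\delta_i$ differs from $\bar\delta$ by at most $\mathcal H$. Thus
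\[
\int\phi_v(\delta_{x_v})\,d\mathbb Q\ge\phi_v'(0)\bar\delta-C(N_v+1)\mathcal H.
\]
Finally, $1/k+\sum_{v\in I}\phi_v'(0)=a_r(t)$. Integrating (\ref{lin}) and using (\ref{ident}) proves the lemma.\QEDA

\subsection*{Proof of Theorem \ref{thm:lower}}
Until the last step, we condition on the design and on any randomness of the estimator. All error terms are uniform over estimators and over deterministic matrices $S$ as in (\ref{law}), whatever their budget. Steps 1 and 2 use only (\ref{A1}).

\medskip\noindent\emph{Step 1: removing the permutation.}
Fix $M$. For each $i$, let $U_i\ni i$ be a set of at most $M$ nodes that is determined by $G$. We claim that
\begin{equation}
\E L(\hat z,z)\ge\frac1n\sum_i\E\,\psi\big(\P(z_i=\cdot\mid G,z_{[n]\setminus U_i})\big)-o(1).\tag{A.6}\label{genie}
\end{equation}
Let $\xi_{i\sigma}=w_{z_i}\one\{\sigma(\hat z_i)\ne z_i\}$ and $L_\sigma=n^{-1}\sum_i\xi_{i\sigma}$. Let $q_\sigma\propto e^{-\sqrt nL_\sigma}$ be a probability distribution on permutations. Its entropy is at most $\log K!$, so
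\[
\min_\sigma L_\sigma\ge\sum_\sigma q_\sigma L_\sigma-\frac{\log K!}{\sqrt n}.
\]
Define $q^{(i)}$ in the same way, but omit from $L_\sigma$ the terms indexed by $U_i$. Then $q_\sigma\ge e^{-CM/\sqrt n}q^{(i)}_\sigma$. Both $q^{(i)}$ and $\hat z_i$ are functions of $(G,z_{[n]\setminus U_i})$. Given these data, the mean of $\sum_\sigma q_\sigma^{(i)}\xi_{i\sigma}$ is therefore at least $\psi$ of the posterior of $z_i$. This proves (\ref{genie}).

\medskip\noindent\emph{Step 2: local structure.}
Let $m_{i,s}$ be the posterior of $z_i$ given $G$ and the labels of all nodes at distance at least $s$ from $i$. Consider a tree $\tau$ on a subset of $[n]$, rooted at $i$, of height at most $r$ and with inner set $I$. Let $E_\tau$ be the event that the edges of $G$ meeting $I$ are exactly those of $\tau$. For fixed $i$ and $r$, these events are disjoint. For a labeling $y$ of $\tau$, put
\[
\mu_\tau(y)=\prod_{v\in\tau}\pi_{y_v}\prod_{uv\in\tau}B_{y_uy_v}\prod_{v\in I}e^{-k_v(B\pi)_{y_v}}.
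\]

\begin{proposition}\label{prop:local}
Suppose (\ref{A1}) holds, and fix $r$, $M$ and $\bar k$. The following hold uniformly over trees $\tau$ with $|\tau|\le M$, $\P(E_\tau)>0$ and $k_v\le\bar k$ for all $v\in I$.

(a) $\P(E_\tau,z_\tau=y)=(1+o(1))\,\mu_\tau(y)\prod_{uv\in\tau}S_{uv}$.

(b) Let $1\le s\le r$. Given $E_\tau$ and $z_\tau=y$, the vector $m_{i,s}$ is within $o(1)$ in mean of the conditional law of the root label given the depth-$s$ labels, computed under the normalized measure $\mu_\tau$.
\end{proposition}

\noindent\emph{Proof.}
Put $X_v(a)=\sum_{j\notin\tau}S_{vj}B_{az_j}$ for $v\in I$. We have $\sum_jS_{vj}^2\le\alpha_n\bar k$, and only $O(1)$ pairs lie inside $\tau$. Hence, when $z_\tau=y$,
\begin{equation}
\P(E_\tau\mid z)=\prod_{uv\in\tau}S_{uv}B_{y_uy_v}\cdot\exp\Big(-\sum_{v\in I}X_v(y_v)+O(\alpha_n)\Big).\tag{A.7}\label{like}
\end{equation}
Under the prior, each $X_v(a)$ is bounded, with mean $k_v(B\pi)_a+O(\alpha_n)$ and variance $O(\alpha_n)$. This proves (a).

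By (\ref{like}), conditioning on $E_\tau$ and $z_\tau$ changes the law of the other labels by a bounded density. So $X_v(a)-k_v(B\pi)_a$ still tends to zero in mean, for every $v$ and $a$. Pairs that do not meet $I$ contribute factors that do not involve $z_I$. Thus, on $E_\tau$, the joint probability of $(G,z)$ as a function of $z_I$ is proportional to $\mu_\tau$, up to a factor tending to one in probability. Part (b) follows from Bayes' rule and the Markov property of $\mu_\tau$.\QEDA

\medskip
We will sum (a) over $\tau$ using two observations. First, each $\tau$ arises from exactly $\prod_{v\in I}N_v!$ pairs consisting of an ordered tree $t$ and an injection $x:t\to[n]$. Second, with the root fixed and the inner vertices restricted to nodes with $k_j\le\bar k$, the maps that are not injective have total weight $\sum_x\prod_{uv}S_{x_ux_v}=O(\alpha_n)$. To see this, fix a pair of vertices with the same image and sum out the vertices in reverse breadth-first order. The later vertex of the pair contributes at most $\alpha_n$, and every other non-root vertex contributes at most $\bar k$.

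\medskip\noindent\emph{Step 3: expansion by depth.}
Now use (\ref{A2}). Then $\mu_\tau$ is $\prod_{v\in I}e^{-k_v}$ times the law of the labels on the tree in Section \ref{sec:pre}.

For $k_i\le\bar k$, Proposition \ref{prop:local} with $r=1$ gives $\E\psi(m_{i,1})\ge\sum_{N<M}\Poi_{k_i}(N)\varepsilon_N-o(1)$. For $k_i>\bar k$, we have $g(k_i)\le Ce^{-D\bar k}$. Since $M$ and $\bar k$ are arbitrary, (\ref{chern}) gives
\begin{equation}
\E\psi(m_{i,1})\ge g(k_i)-o(1)\quad\text{uniformly in }i.\tag{A.8}\label{first}
\end{equation}

Fix $R$ and $M$. Let $E_{i,r}$ be the union of the events $E_\tau$ at depth $r$ over trees rooted at $i$ that have at most $M$ vertices and only regular inner nodes. These events decrease in $r$. Let $r_i$ be the largest $r\le R$ for which $E_{i,r}$ occurs, or $1$ if there is none. The set $U_i$ of nodes at distance less than $r_i$ from $i$ is determined by $G$ and has at most $M$ elements. Moreover,
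\[
\psi(m_{i,r_i})=\psi(m_{i,1})+\sum_{r=2}^R\big(\psi(m_{i,r})-\psi(m_{i,r-1})\big)\one_{E_{i,r}}.
\]
By Proposition \ref{prop:local} with $\bar k=k+1$, the mean of the $r$th difference given $E_\tau$ is $\Delta_r(\tau)+o(1)$. Summing over $\tau$ and $i$, and using (\ref{genie}) and (\ref{first}), we obtain
\begin{equation}
\E L(\hat z,z)\ge\frac1n\sum_ig(k_i)+\sum_{r=2}^R\ \sum_{|t|\le M}\Delta_r(t)\Pi_r(t)-o(1).\tag{A.9}\label{expand}
\end{equation}

\medskip\noindent\emph{Step 4: comparison with uniform sampling.}
Apply (\ref{tangent}) to the first sum in (\ref{expand}). Since $\Delta_r\ge0$, we may apply Lemma \ref{lem:stat} to the second. This gives
\[
\E L(\hat z,z)\ge\ell_{R,M}+\lambda_{R,M}\,\bar\delta+\big(cg(k)-C\Lambda(k)\big)\mathcal H-o(1),
\]
where
\begin{align*}
\ell_{R,M}&=g(k)+\sum_{r=2}^R\E\big[\Delta_r(\T_r);\,|\T_r|\le M\big],\\
\lambda_{R,M}&=g'(k)+\sum_{r=2}^R\E\big[a_r(\T_r)\Delta_r(\T_r);\,|\T_r|\le M\big]\le g'(k)+\Lambda(k).
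\end{align*}
These numbers do not depend on the design. By Lemmas \ref{lem:convex} and \ref{lem:deep}, there are $k_0$ and $c_1>0$, independent of $R$ and $M$, such that $\lambda_{R,M}<0$ and $cg(k)-C\Lambda(k)\ge c_1\ell(k)$ for all $k\ge k_0$.

Now average over the design. By (\ref{A3}), $\E\bar\delta\le0$, so
\[
\E L(\hat z,z)\ge\ell_{R,M}+c_1\ell(k)\,\E\mathcal H-o(1).
\]
Since $\ell_{R,M}\uparrow\ell(k)$ as $R,M\to\infty$, the theorem follows.\QEDA

\subsection*{Proof of Theorem \ref{thm:upper}}
The algorithm calls Algorithm 1 at most $n+1$ times, so it runs in polynomial time.

We first remove the dependence on $\hat z^0$. For a set $I$, let $\tilde z^I$ be the output of Algorithm 1 on $G-I$, after applying the symmetry that best aligns it with the true labels outside $I$. This is a function of $\mathcal G_I=(G-I,z_{[n]\setminus I})$. Say that $I$ \emph{succeeds} if $\tilde z^I$ makes at most $Cn/k$ errors, with $C$ as in Lemma \ref{lem:init}, and the label frequencies outside $I$ are within $n^{-1/3}$ of $\pi$. Each fixed set of bounded size succeeds with probability $1-o(1)$. Also, with probability $1-o(1)$, $\hat z^0$ is within $Cn/k$ errors of $\sigma_0(z)$ for some symmetry $\sigma_0$.

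When both events hold and $k$ is large, Step 2 returns $\sigma_0(\tilde z^I)$. The map $\Phi$, the weights $w$ and the random tie-breaking all respect symmetries. It therefore suffices to bound $\E[w_{z_i}\one\{\hat z_i\ne z_i\}]$ for the version of the algorithm that uses $\tilde z^I$ in Step 3, counting a failure of $I$ as an error.

Fix $i$ and an ordered tree $t$ of height at most $R$. Place its inner vertices injectively in $[n]$, with the root at $i$, and call the image $I$. Let $\Gamma_{ab}$ be the fraction of the nodes of label $a$ outside $I$ to which $\tilde z^I$ assigns $b$. On success, $\Gamma_{aa}\ge1-C_0/k$ for all $a$, where $C_0$ depends only on $(\pi,B)$.

Order the children in the neighborhood of $i$ at random. Consider the event that this neighborhood has shape $t$ with the given inner placement, that its labels are $y$, and that $\tilde z^I$ takes the values $\tilde y$ at depth $R$. Given $\mathcal G_I$, its probability is always $O(n^{1-|I|})$. On success it equals
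\begin{equation}
n^{1-|I|}\Big\{\P(\T_R=t)\prod_{v\in t}\pi_{y_v}\prod_{uv\in t}B_{y_uy_v}\prod_{u\text{ at depth }R}\Gamma_{y_u\tilde y_u}+o(1)\Big\}.\tag{A.10}\label{count}
\end{equation}
Indeed, each edge contributes $kB_{y_uy_v}/n$, each inner vertex contributes $\pi_{y_v}(e^{-k}+o(1))/N_v!$, and each vertex at depth $R$ has $n(\pi_{y_u}\Gamma_{y_u\tilde y_u}+o(1))$ possible locations. There are $(1+o(1))n^{|I|-1}$ inner placements. Thus failures contribute $o(1)$, and the shape $t$ has probability $\P(\T_R=t)+o(1)$.

Formula (\ref{count}) describes the labeled tree of Section \ref{sec:pre}, with the depth-$R$ labels passed independently through the channel $\Gamma$. This noise can be generated by marking each depth-$R$ vertex independently with probability $C_0/k$ and altering only marked labels. Set $\mathcal M_u=\{\e_1,\dots,\e_K\}$ at marked vertices and $\mathcal M_u=\{\e_{z_u}\}$ at the others. The resulting set at the root contains both $m^{(R)}$ and the algorithm's vector $m$, and its diameter $d_o$ does not involve $\Gamma$.

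Given the tree, the true depth-$R$ labels and the noise, the posterior at the root is $m^{(R)}$. A decision that is optimal for $m$ therefore has conditional risk at most $\psi(m^{(R)})+Cd_o$. Iterating (\ref{iter}) gives $\E d_o\le2\cdot2^{-R}$ for large $k$. Sum over $|t|\le M$ and then let $M\to\infty$. We conclude that
\[
\limsup_n\E L(\hat z,z)\le\E\psi(m^{(R)})+C2^{-R}\le\ell(k)+C2^{-R}.
\]
This proves the theorem.\QEDA

\subsection*{Proof of Theorem \ref{thm:example}}
We take $w_a=1$, since the other choice doubles every error. Let $B=bb^\top$ with $b=(b_1,b_2)=(2-\theta,\theta)$ and $0<\theta<1$. Then $B\pi=b$ and $\pi^\top B\pi=1$. Put
\[
\kappa=\frac{b_1-b_2}{\log(b_1/b_2)}\in(b_2,b_1),\qquad u=\frac\kappa{b_1},\qquad v=\frac{b_2}\kappa.
\]
We use the budgets $k=N/\kappa$ for large integers $N$. At these budgets,
\[
\Poi_{kb_1}(N)=\Poi_{kb_2}(N)=:q_N.
\]

Consider uniform sampling first. By Proposition \ref{prop:local} with $r=1$, a node has degree $N$ with probability $q_N+o(1)$. On that event, its posterior given all other labels is asymptotically proportional to $b_a^Ne^{-kb_a}$, and so tends to $(1/2,1/2)$. By (\ref{genie}) with $U_i=\{i\}$,
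\begin{equation}
\liminf_n\ \inf_{\hat z}\ \E_{\rm uniform}L(\hat z,z)\ge q_N/2.\tag{A.11}\label{unif}
\end{equation}

For the competing design, set $\gamma=1/(4F)$, $s_2=\frac12\log(1/\gamma)$ and $s_1=(1-\gamma)s_2/\gamma$. Split the nodes into fixed groups of sizes $n_1=\lceil\gamma n\rceil$ and $n_2=n-n_1$. Take $S_{ij}=(k-s_1)/n_1$ within the first group, $S_{ij}=(k+s_2)/n_2$ within the second, and $S_{ij}=0$ between them. This satisfies (\ref{A3}) for $k>s_1$ and large $n$. Assign label 1 to a node of the first group if its degree is at least $N$, and to a node of the second group if its degree exceeds $N$. Assign label 2 to all other nodes.

As $n\to\infty$, the degree of a node with label $a$ becomes Poisson with mean $(k+s)b_a$, where $s=-s_1$ or $s=s_2$ according to its group. For fixed $s$, as $N\to\infty$,
\[
\Poi_{(k+s)b_a}(N)/q_N=e^{-sb_a}(1+s\kappa/N)^N\to e^{s(\kappa-b_a)}.
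\]
For $a=1$, each step down from $N$ multiplies the Poisson probability by at most $u+o(1)$. For $a=2$, each step up from $N$ multiplies it by at most $v+o(1)$. Divide the limiting error of our rule by $q_N/2$ and sum these geometric series. The upper limit of the ratio as $N\to\infty$ is at most
\[
\gamma\Big[\frac{u\,e^{s_1(b_1-\kappa)}}{1-u}+\frac{e^{-s_1(\kappa-b_2)}}{1-v}\Big]
+(1-\gamma)\Big[\frac{e^{-s_2(b_1-\kappa)}}{1-u}+\frac{v\,e^{s_2(\kappa-b_2)}}{1-v}\Big].
\]
As $\theta\to0$, we have $b_1\to2$ and $b_2,\kappa,u,v\to0$. The last expression then tends to $\gamma+(1-\gamma)e^{-2s_2}<2\gamma$. Fix $\theta$ so that it is below $3\gamma$. For all large $N$ the ratio is then below $4\gamma=1/F$, and (\ref{unif}) completes the proof.\QEDA

\subsection*{Proof of Theorem \ref{thm:out}}
Put $N=\lfloor(k-\sqrt k)/2\rfloor$. The expected number of edges kept is at most $n\sqrt k/2+nN\le nk/2$. Run Algorithm 1 on the first sample. At each node, apply $\Phi$ to the basis vectors of the estimated labels of its selected neighbors, and output a label with the largest coordinate.

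By Lemma \ref{lem:init}, with probability $1-o(1)$ and after applying a symmetry, the initial estimate has a confusion matrix $\Gamma$ with $\Gamma_{aa}\ge1-C/\sqrt k$. Condition on $z$ and on the first sample. We may assume that the label frequencies are $\pi+o(1)$ and that all degrees in that sample are $o(n)$. Since $\sqrt k/(n\alpha_n)\to0$, the pairs outside that sample are independently edges of $A$ with probabilities $(1+o(1))\alpha_nB_{z_iz_j}$.

Because $n\alpha_n\to\infty$, the law of large numbers applies to the remaining neighbors of a node with label $a$. The true and estimated labels of its $N$ selected neighbors are therefore within $o(1)$, in total variation, of i.i.d.\ pairs $(b,b')$ with law $B_{ab}\pi_b\Gamma_{bb'}$. Apply Proposition \ref{prop:contract} with singleton sets and $\eta=C/\sqrt k$. A wrong decision forces $\eta_o\ge1$, so its limiting probability is at most
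\[
C\rho^N(1+C/\sqrt k)^N\le\rho^{k/2}e^{C\sqrt k}.
\]
Since the weights $w_a$ are bounded, the theorem follows.\QEDA

\subsection*{Proof of Theorem \ref{thm:dc}}
(a) With $S_{ij}=\alpha_np_{ij}\vartheta_i\vartheta_j$, the sampled graph still satisfies (\ref{law}). The proof of Theorem \ref{thm:lower} uses the design only through (\ref{law}) and (\ref{A3}), so (\ref{main}) holds. The stated design has $p_{ij}\le1$ for large $n$ and gives $S_{ij}=k/n$. The pair $(z,G)$ then has exactly the law treated in Theorem \ref{thm:upper}.

(b) If $\vartheta_i\le\vartheta'$ and $\vartheta_{i'}\ge\vartheta''$, monotonicity gives
\[
k_{i'}\ge\sum_{j\ne i,i'}S_{i'j}\ge\frac{\vartheta''}{\vartheta'}\sum_{j\ne i,i'}S_{ij}\ge\frac{\vartheta''}{\vartheta'}(k_i-\alpha_n).
\]
Hence there is a fixed $\zeta>0$ such that, for large $n$, the numbers $k_i$ and $k_{i'}$ cannot both be within $\zeta$ of $k$. So in at least one of the two groups, every node $j$ has $|k_j-k|>\zeta$. Thus $\liminf_n\mathcal H>0$, and (\ref{main}) gives the claim.\QEDA

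\end{document}
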